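# Planning with Linear Optimal Values and Few Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a planner has a simulator and $d$ features whose span contains the optimal value function. How many simulator calls does it need, with $A$ actions and horizon $H$? Known lower bounds with polynomially many actions have exponent $d^{1/4}$, while the known upper bound has exponent about $d$. We show that the answer is $\exp(\tilde\Theta(\min\{A,d,\sqrt H\}))$. For small action sets and long horizons we prove a lower bound of $d^{\Omega(A)}$, so no planner has cost $f(A)\,\mathrm{poly}(d,H)$. Our hard environments are built from linear tests whose half-spaces come from an expander code. Finally, we show that $\Omega(d)$ queries to an optimal expert can be necessary even with an exponential simulation budget.

## 1 Introduction

An agent in a large environment must generalize across states, and about the most one can ask of its features is that they represent the optimal value function exactly. This paper studies **planning with linear optimal values**: *how many simulator calls does an agent need when $V^*$ is a linear combination of known features?*

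Existing work leaves a wide gap. TensorPlan uses $(dH)^{O(A)}$ calls (Weisz et al., 2021a), and trying all weight vectors costs $\exp(\tilde O(d))$. With polynomially many actions, the best lower bound we know of is $\exp(\Omega(\min\{d^{1/4},\sqrt H\}))$ (Weisz et al., 2022). These results allow a planner that is subexponential in $d$. They also allow one of cost $2^{O(A)}\mathrm{poly}(d,H)$. We rule out both, and determine the exponent in all three parameters up to a logarithmic factor.

Our construction shares its half-space view of optimality with value alignment verification (Brown et al., 2021). There, the optimality of an agent places its weights in an intersection of half-spaces, and the test for alignment is the *strict* system $\Delta\mathbf w>0$. Weights on the boundary are consistent with the behavior but fail the test. Brown et al. also let the tester design the environment so that it poses chosen inequalities.

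We use half-spaces to hide a weight vector. Every state of our environment administers a test of the same form. All candidate weights satisfy the weak inequalities, but almost all lie on the boundary. Lying on the boundary is exactly the Bellman equation, so each state is consistent with almost every candidate.

We first turn any tree of tests into an environment with linear $V^*$. We then construct tests that reveal almost nothing, and give upper bounds that nearly match. Finally, we allow the planner to ask an expert for optimal actions.

## 2 Related work

**Alignment tests:** Describing optimal behavior by half-spaces goes back to Ng and Russell (2000). Brown et al. (2021) apply this description to reward weights, in order to verify an agent. We apply it to value weights, in order to prove a lower bound.

**Linear realizability:** Weisz et al. (2021b) and Wang et al. (2021) prove exponential lower bounds for linear $Q^*$ using exponentially many actions. The closest work is Weisz et al. (2022). We follow their overall scheme: play proceeds in rounds, a good guess ends the episode, and otherwise the informative part of the reward shrinks geometrically. They encode $p$ hidden bits in about $p^4$ features. Our mechanism for shrinking the reward needs only $O(p)$.

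**Expert queries:** Amortila et al. (2022) show that $\tilde O(d)$ expert action queries make polynomial exploration sufficient. They prove that $\tilde\Omega(\sqrt d)$ are necessary for polynomial budgets.

**Expander codes:** We use a code of the type introduced by Tanner (1981) and Sipser and Spielman (1996). Spreading weight along a matching in an expander also appears in the analysis of LP decoding by Feldman et al. (2007).

**Upper bounds:** Liu et al. (2023) give an $\exp(\tilde O(\min\{d,\sqrt H\}))$ algorithm for deterministic transitions. We extend this bound to stochastic transitions using multilevel Monte Carlo (Giles, 2008), which Syed and Wang (2023) applied to repeatedly nested expectations.

## 3 Notation

An MDP has finite layers of states $\mathcal S_1,\dots,\mathcal S_H$, an initial state $s_1$, $A\ge2$ actions, and random rewards in $[0,1]$. Its optimal value functions are $V^*$ and $Q^*$. It has *linear optimal values* with respect to features $\phi(s)\in\mathbb R^d$ if, for some $\mathbf w$ and all $s$,
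$$V^*(s)=\mathbf w^T\phi(s),\qquad \|\phi(s)\|_2\le1,\qquad\|\mathbf w\|_2\le\sqrt d .$$

A planner knows all states and their features. It plays one episode from $s_1$. At any time it may call a simulator on any pair $(s,a)$ and receive an independent reward and next state. A procedure that outputs a policy in advance is a special case. Logarithms are base 2.

## 4 The Query Complexity of Planning

**Definition 1.** A planner is **sound** if its expected return is at least $V^*(s_1)-1/3$ in every MDP with linear optimal values. Let $N(d,A,H)$ be the smallest budget of simulator calls for which a sound planner exists.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $A\ge2$ and $d,H\ge C$, with $A'=\min\{A,d\}$,*
$$c\min\Big\{A'\log\frac{2d}{A'},\ \sqrt H\Big\}\ \le\ \log N(d,A,H)\ \le\ C\min\{A,d,\sqrt H\}\,\log(dAH).$$
*The lower bound holds even for deterministic transitions and total reward in $[0,1]$.*

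For example, $N(d,d,d^2)\ge2^{\Omega(d)}$, and $N(d,A,d^2)=d^{\Theta(A)}$ whenever $A\le\sqrt d$.

### 4.1 Environments Built from Tests

Consider a rooted tree of depth at most $H$. Each internal node $s$ has children $sa$, one for each action $a$, and every node has a feature vector. Let $\Delta_s$ be the matrix with rows $\phi(s)-\phi(sa)$, and write $U(s)=\mathbf w^T\phi(s)$.

**Definition 2.** The weight $\mathbf w$ is **consistent** with the tree if $U(s)\in[0,1]$ at every node and $\Delta_s\mathbf w\ge0$ at every internal node. It **passes** the internal node $s$ if every entry of $\Delta_s\mathbf w$ is positive.

A consistent $\mathbf w$ defines an MDP $M_{\mathbf w}$. Its states are the internal nodes, together with an absorbing state $\bot$ in each layer that has zero features and zero reward. To *pay $x$* means to give a Bernoulli$(x)$ reward and move to $\bot$. The dynamics are:

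1. At a passed node $s$, every action pays $U(s)$.
2. At any other node $s$, action $a$ pays $U(sa)$ if $sa$ is a leaf or is passed. Otherwise it moves to $sa$ with zero reward.

**Lemma 1.** *In $M_{\mathbf w}$ we have $V^*(s)=\mathbf w^T\phi(s)$ at every state.*

*Proof.* We use backward induction. The claim is immediate at $\bot$ and at passed nodes. At any other node, $Q^*(s,a)=U(sa)$, by rule 2 and the induction hypothesis. Consistency gives $U(sa)\le U(s)$ for all $a$. Since $s$ is not passed, equality holds for some $a$. ∎

We now need a tree and a distribution on consistent weights with two properties. Each node should rarely be passed, and the value of each leaf should barely depend on the weight.

### 4.2 The Hidden Weights

Fix integers $p\ge2$ and $b\ge31$, and put $q=2^b$ and $n=10^7p$. Take an 11-regular bipartite multigraph with $n$ vertices on each side and edge set $E$. At each vertex $v$, choose an 8-dimensional subspace $\Sigma_v$ of the assignments of symbols in $\mathbb F_q$ to its 11 edges. We call the elements of $\Sigma_v$ *labels*. The code is
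$$\Theta=\{\theta\in\mathbb F_q^E:\ \theta_v\in\Sigma_v\text{ for all }v\},$$
where $\theta_v$ is the restriction of $\theta$ to the edges at $v$.

**Lemma 2.** *The graph and subspaces can be chosen so that:*

*(a) For every set $I$ of at most $p$ vertices on one side, we can select nine edges at each $v\in I$ so that all $9|I|$ selected edges have distinct endpoints on the other side.*

*(b) Distinct labels at a vertex differ on at least four edges. Exactly $q^7$ labels at a vertex give a specified incident edge a specified symbol.*

*(c) For any $p$ distinct vertices on one side and any labels for them, a uniform $\theta\in\Theta$ has all these labels with probability at most $q^{-p}$.*

*Proof sketch.* A random graph gives (a). Randomly scaled Reed–Solomon checks give (b), and they leave the symbols on one perfect matching unconstrained, which gives (c). Appendix A.1 contains the full proof.

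### 4.3 The Tree of Tests

Our tree is a game in which the agent stakes value on statements about $\theta$. A **claim** $(v,W,\sigma)$ asserts that $\theta_v\in W$, where $W\subseteq\Sigma_v$, and carries stake $\sigma$. To *forfeit* a claim is to remove it and add its stake to a running total $f$. Nodes are action histories, and each determines a list of claims and a value of $f$. The features will be chosen so that
$$U(s)=1-f-\sum_{\text{claims }(v,W,\sigma)}\sigma\,\mathbf 1[\theta_v\notin W].\tag{1}$$

There are $R=pb$ rounds. Round $j$ begins with at most $9p$ claims, at distinct vertices on one side, each with stake $\sigma_j=2^{-j}/(9p)$. Round 1 begins with $f=0$ and exactly $9p$ trivial claims, for which $W=\Sigma_v$. Thus $U=1$ at the root.

Each round has the three phases below, except that the last round omits the third. All orderings and selections are fixed independently of $\theta$. We assume $A\ge p$, and surplus actions copy the first action.

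**Phase 1: Refinement.** While some claim has $|W|>1$, split the first such $W$ into equal halves. The agent chooses one half to replace $W$. All sizes are powers of two.

Neither action increases (1). If the claim is true, choosing the half that contains $\theta_v$ preserves (1). If it is false, both actions preserve (1). So these nodes are never passed.

**Phase 2: Audit.** While there are more than $p$ claims, the agent must forfeit one of the first $p$.

Forfeiting a false claim preserves (1), and forfeiting a true claim lowers it. So an audit node is passed exactly when its first $p$ claims are all true. These are singleton claims at distinct vertices on one side.

**Phase 3: Transfer.** At most $p$ claims remain. Apply Lemma 2(a) to their vertices. For each remaining claim $(v,\{\omega\},\sigma_j)$ in turn, the agent either forfeits it or *transfers* it. A transfer replaces it by nine claims, one for each selected edge $e=vu$:
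$$\big(u,\ \{\omega'\in\Sigma_u:\omega'_e=\omega_e\},\ \sigma_j/2\big).$$

If the old claim is true, so are all nine new claims. Transferring then preserves (1), and forfeiting lowers it. If the old claim is false, $\theta_v$ and $\omega$ differ on at least four of the eleven edges, hence on at least two of the selected nine. Transferring then cannot increase (1), and forfeiting preserves it. So these nodes are never passed.

The transfer phase is where the code is needed. Audits alone would let the agent keep a large stake on one claim and learn its truth from the final reward. Transfers force every surviving stake to halve.

**Lemma 3.** *This tree has depth at most $D=73(pb)^2$. There are features independent of $\theta$, of dimension $d_0=1+2nq^8$, and weights $\mathbf w_\theta$ such that:*

*(a) Every $\mathbf w_\theta$ is consistent, $\|\phi(s)\|_2\le1$, and $\|\mathbf w_\theta\|_2^2\le2+10^7q^8/9\le d_0$.*

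*(b) For uniform $\theta$, each node is passed with probability at most $q^{-p}$.*

*(c) At every leaf, $f\ge4/9$ and $1-f-q^{-p}\le U\le1-f$.*

*Proof.* A round takes at most $9p\cdot8b+8p+p\le73pb$ steps, which gives the depth.

Use one constant coordinate and one coordinate for each pair $(v,\omega)$ with $\omega\in\Sigma_v$. Let $\mathbf w_\theta$ equal $1$ in the constant coordinate and $\mathbf 1[\theta_v=\omega]/\sqrt{2n}$ in coordinate $(v,\omega)$. Let the constant coordinate of $\phi(s)$ be $1-f$ minus the sum of the current stakes. Let its coordinate $(v,\omega)$ be $\sigma\sqrt{2n}$ if there is a claim $(v,W,\sigma)$ with $\omega\in W$, and zero otherwise. Current claims are always at distinct vertices, so this is well defined and gives (1).

All stakes ever issued sum to at most $\sum_j9p\sigma_j<1$. Hence both $U(s)$ and the constant coordinate of $\phi(s)$ lie in $[0,1]$. Together with the inequalities checked in the three phases, this proves consistency.

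There are never more than $9p$ claims, each with stake at most $1/(18p)$. Therefore $\|\phi(s)\|_2^2\le1+nq^8/(18p)$, while $\|\mathbf w_\theta\|_2^2=2$. Rescaling features and weights by reciprocal factors proves (a).

Only audit nodes can be passed, so Lemma 2(c) proves (b).

The first audit phase forfeits $8p\sigma_1=4/9$. The stakes left at a leaf sum to at most $p\sigma_R\le2^{-R}=q^{-p}$. This proves (c). ∎

### 4.4 The Lower Bound

**Proposition 1.** *If $A\ge p$, $d\ge d_0$ and $H\ge D$, then $N(d,A,H)\ge2^{pb-5}$.*

*Proof.* Pad the features with zeros and write $M_\theta=M_{\mathbf w_\theta}$. By Lemmas 1 and 3, this MDP has linear optimal values and $V^*(s_1)=1$.

Define a reference environment $M_0$ on the same tree, in which no node is passed and entering a leaf pays $1-f$. By Lemma 3(c), every planner has expected return at most $5/9$ in $M_0$.

Draw $\theta$ uniformly. Run a planner with budget $N$ in both $M_\theta$ and $M_0$, enforcing the budget and using the same internal randomness. At each simulator call or real step, use a common fresh uniform $\gamma\in[0,1]$ and realize a Bernoulli$(x)$ reward as $\mathbf 1[\gamma\le x]$.

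The runs can first differ at an interaction $(s,a)$ only in one of three ways:

- $s$ is passed;
- $sa$ is passed;
- $sa$ is a leaf and $\gamma\in[1-f-q^{-p},\,1-f]$.

The run in $M_0$ is independent of $\theta$ and has at most $N+D$ interactions outside $\bot$. At each of them, each of the three events has probability at most $q^{-p}$. The expected return in $M_\theta$, averaged over $\theta$, is therefore at most
$$5/9+3(N+D)q^{-p}.$$
Soundness requires at least $2/3$, so $N\ge2^{pb}/27-73(pb)^2$. This exceeds $2^{pb-5}$ because $pb\ge62$. ∎

Choosing $p$ and $b$ as in Appendix A.2 gives the lower bound of Theorem 1.

The same bound holds for linear $Q^*$. If rule 2 is used at passed nodes too, then $Q^*(s,a)=\mathbf w^T\phi(sa)$ at every internal node, and the proof is unchanged. Passed nodes are unreachable, so in either version both $V^*$ and $Q^*$ are linear on all reachable states.

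### 4.5 The Upper Bound

We use the following result of Weisz et al. (2021a). If $V^*=\mathbf w^T\phi$ with $\|\phi\|_2\le1$ and $\|\mathbf w\|_2\le B$, then TensorPlan has expected return at least $V^*(s_1)-\delta$ and uses $\mathrm{poly}((dH/\delta)^A,B)$ calls per episode. This gives $\log N=O(A\log(dH))$. The other two terms come from the next proposition, proved in Appendix A.3.

**Proposition 2.** *For arbitrary stochastic transitions, $\log N(d,A,H)=O(\min\{d,\sqrt H\}\log(dAH))$.*

## 5 Generalization to Action Queries

So far the planner has had only a simulator. Suppose it may also ask an expert for an action at any state. The expert follows a fixed optimal policy, and a sound planner must work with every such expert.

**Theorem 2.** *There is an absolute constant $c>0$ such that, if $m=\min\{A,d,\sqrt H\}\ge1/c$, no planner with at most $cm$ action queries and at most $2^{cm}$ simulator calls is sound. This holds even when $\|\mathbf w\|_2$ is bounded by an absolute constant.*

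The proof is in Appendix A.4. When $A=d$ and $H=d^2$, the $\tilde O(d)$ action queries of Amortila et al. (2022) are thus nearly optimal even against planners with exponential simulation budgets.

## 6 Discussion

We determined the exponent of the query complexity of planning with linear $V^*$, up to a factor $\log(dAH)$. In the worst case, about $d$ actions already force a search that is exponential in $d$. With few actions, the dependence $d^{\Theta(A)}$ of TensorPlan is unavoidable.

The logarithmic factor remains open in general, and our constants are very large. Our results count simulator calls and do not address running time. The upper bounds concern linear $V^*$; for linear $Q^*$ we claim only the lower bound.

## A Theory and Proofs

### A.1 Proof of Lemma 2

**The graph.** Take the union of 11 independent uniform perfect matchings, and color each edge by its matching. Write $\Gamma(I)$ for the set of neighbors of $I$. We show that, with positive probability,
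$$|\Gamma(I)|\ge9|I|\quad\text{for every set }I\text{ of at most }p\text{ vertices on one side.}\tag{2}$$
A violating set of size $i$ has all its neighbors in some set of size $9i$. For one side, the probability that such a pair of sets exists is at most
$$\binom ni\binom n{9i}\Big(\frac{9i}n\Big)^{11i}\le\Big(\frac{81e^{10}\,i}{n}\Big)^i\le5^{-i}.$$
Summing over $i$ and both sides gives at most $1/2$. Fix a graph satisfying (2). Hall's theorem, applied to nine copies of each vertex of $I$, gives (a).

**The labels.** Assign distinct elements of $\mathbb F_q$ to the 11 colors, and let $\xi_e$ be the element assigned to the color of $e$. For each vertex $v$ and incident edge $e$, draw an independent uniform $\lambda_{v,e}\in\mathbb F_q\setminus\{0\}$. Define $\Sigma_v$ by
$$\sum_{e\ni v}\lambda_{v,e}\,\xi_e^{\,j}\,\omega_e=0,\qquad j=0,1,2.\tag{3}$$
Any three columns of this system form a scaled Vandermonde matrix and are independent. Hence $\Sigma_v$ has dimension 8 and minimum distance at least 4. Deleting one column leaves rank 3, so each symbol on a given edge occurs in exactly $q^7$ labels. This proves (b).

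**Unpredictability.** We show that, with positive probability, the $6n$ equations (3) remain independent after the variables of color 1 are deleted.

A dependence is a family of polynomials $g_v$ of degree at most 2, not all zero, with
$$\lambda_{u,e}\,g_u(\xi_e)+\lambda_{v,e}\,g_v(\xi_e)=0\tag{4}$$
for every edge $e=uv$ of color other than 1. Let $Z=\{v:g_v\ne0\}$. Each $v\in Z$ has at least eight such edges with $g_v(\xi_e)\neq0$. Call these edges *live*. By (4), both terms are nonzero on a live edge, so both endpoints lie in $Z$. There are at least $4|Z|$ live edges.

Suppose $|Z|\le p$, and let $I$ be the larger of the two sides of $Z$. Each vertex of $I$ has at most three edges that are not live, so
$$|\Gamma(I)|\le|Z\setminus I|+3|I|\le4|I|.$$
This contradicts (2). Hence $|Z|>p$.

For a fixed family $(g_v)$, the equations on live edges hold independently, each with probability at most $1/(q-1)$. A union bound shows that a dependence exists with probability at most
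$$\sum_{z>p}\binom{2n}{z}q^{3z}(q-1)^{-4z}\le\sum_{z>p}\Big(\frac{32e\cdot10^7}{q}\Big)^z<1,$$
since the ratio in parentheses is below $1/2$ for $q\ge2^{31}$.

Fix multipliers with no dependence. Every assignment to the color-1 edges then extends to a codeword. By linearity, these symbols are independent and uniform when $\theta$ is uniform in $\Theta$. Distinct vertices on one side have distinct color-1 edges, which proves (c). ∎

### A.2 Parameters for Theorem 1

Let $K=3\cdot10^7$ and $C_1=2^{248}K$. Set
$$p=\big\lfloor\min\{A,\ d/C_1,\ \sqrt H/C_1\}\big\rfloor,$$
which is at least 2 when $d$ and $H$ are large. Let $b$ be the largest integer satisfying
$$Kp\,2^{8b}\le d\qquad\text{and}\qquad9pb\le\sqrt H.$$
Then $b\ge31$, $d_0\le d$ and $D\le H$, so Proposition 1 gives $\log N\ge pb-5\ge pb/2$.

If $p=\lfloor\sqrt H/C_1\rfloor$, or if $b+1$ violates the second constraint, then $pb=\Omega(\sqrt H)$.

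Otherwise $A'/(2C_1)\le p\le A'$, and $b+1$ violates the first constraint. This gives $b=\Omega(\log(2d/p))$, and therefore $pb=\Omega(A'\log(2d/A'))$. ∎

### A.3 Proof of Proposition 2

The expected loss of a planner is $\sum_h\mathbb E[V^*(s_h)-Q^*(s_h,a_h)]$. If it acts greedily on estimates satisfying $\mathbb E\max_a|\hat Q_a-Q^*(s_h,a)|\le\eta$ at each step, it therefore loses at most $2H\eta$.

**The bound in $d$.** Cover the ball of radius $\sqrt d$ to accuracy $\eta=1/(100H)$ using $\exp(O(d\log(dH)))$ points. For each point $\mathbf z$, clip $\mathbf z^T\phi$ to $[0,H]$. Define a policy that acts greedily on sampled one-step backups of this function, with value zero after layer $H$. With $\mathrm{poly}(A,H)$ calls per step, the expected maximum sampling error is at most $\eta$. The policy of the point nearest $\mathbf w$ thus loses at most $4H\eta=0.04$.

Simulate $\mathrm{poly}(d,H)$ episodes of each policy. By Hoeffding's inequality, all their values are estimated to within $0.01$ with probability at least $1-1/(100H)$. Playing the empirically best policy loses at most $0.07$.

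**Accurate backups.** Let $L=\lceil\sqrt H\rceil$, fix an integer $J\ge1$, and put $\kappa=48A^2(J+1)^2L^2$. Let $G$ be a known function from one layer to $[0,H]$, and let $G_l$ be its $l$-step Bellman backup. We claim that, for $l\le L$ and $0\le j\le J$, any value $G_l(s)$ can be estimated with root-mean-square error at most $lH2^{-j}$ using at most $\kappa^l4^j$ calls.

For $l=0$ no calls are needed. For the induction step, let $Y_i$ be the estimator of $G_{l-1}$ at precision $i$, and put $m_i=16A(J+1)L^24^{j-i}$. For each action $a$, let $\hat Q_a$ be the sum of the following independent averages, where $(r,s')$ is freshly sampled from $(s,a)$ each time:

- the average of $m_0$ samples of $r+Y_0(s')$;
- for each $1\le i\le j$, the average of $m_i$ samples of $Y_i(s')-Y_{i-1}(s')$.

The expectation telescopes to $\mathbb E[r+Y_j(s')]$, so the bias is at most $(l-1)H2^{-j}$. A sample in the $i$th average has second moment at most $16L^2H^24^{-i}$. Hence $\operatorname{Var}\hat Q_a\le H^24^{-j}/A$, and
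$$\mathbb E\max_a|\hat Q_a-\mathbb E\hat Q_a|^2\le H^24^{-j}.$$
The largest error over actions therefore has root mean square at most $lH2^{-j}$, and so does the error of $\max_a\hat Q_a$. The number of calls is at most $A\sum_i m_i\cdot3\kappa^{l-1}4^i\le\kappa^l4^j$. This proves the claim.

**The bound in $H$.** Place checkpoints every $L$ layers, starting from the zero value after layer $H$. At each checkpoint, choose at most $d$ states whose features form a basis of maximum volume for the span of that layer's features. By Cramer's rule, every feature in the layer is a combination of this basis with coefficients in $[-1,1]$.

Work backward. At the basis states of a checkpoint, estimate the backup of the next checkpoint's value estimate, at precision $J$. Extend linearly and clip to $[0,H]$.

Put $\zeta=LH2^{-J}$. Bellman backups do not increase uniform error, and $V^*$ is linear. An expected uniform error $\eta$ at one checkpoint thus becomes at most $d(\eta+\zeta)$ at the preceding one. All these errors are at most $Ld^L\zeta$.

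During the episode, compute $\hat Q_a$ from the next checkpoint and act greedily. Some $J=O(L\log d+\log H)$ makes $(Ld^L+1)\zeta\le1/(6H)$, so the loss is at most $1/3$. The total number of calls is at most
$$(dL+H)\,\kappa^L4^J=\exp\big(O(\sqrt H\log(dAH))\big).\qquad∎$$

### A.4 Proof of Theorem 2

Take $b=31$ and $p=\lfloor m/C_1\rfloor$, with $C_1$ as in Appendix A.2. The construction fits within the given parameters, and Lemma 3(a) bounds $\|\mathbf w_\theta\|_2$ by an absolute constant.

By Section 4.3, the following expert is optimal:

- At a refinement node, it chooses the half containing $\theta_v$, or the first half if neither does.
- At a transfer node, it transfers exactly when the claim is true.
- At an audit node, it forfeits the first false claim among the first $p$, or the first claim if all $p$ are true.

We give the planner more information than this. At refinement and transfer nodes, a query reveals the label of the vertex concerned. At audit nodes, it reveals the labels of the first $p$ claims' vertices in order, stopping after the first false claim. These labels determine the expert's action. Call a revealed label *fresh* if earlier revelations do not determine it.

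Consider a reference run with the dynamics of $M_0$ and these revelations from a uniform $\theta$. Its expected return is at most $5/9$. Given its history, $\theta$ is uniform on an affine subspace, so a fresh label equals any specified label with probability at most $1/2$. Each query therefore reveals at most two fresh labels in expectation. With a budget of $k$ queries, Markov's inequality shows that more than $40k$ fresh labels appear with probability at most $1/20$.

Now fix the planner's randomness and the reward coins. The reference run is determined by its sequence of fresh labels. Each has at most $q^8$ values, so there are at most $q^{320k}$ possible runs with at most $40k$ fresh labels. This collection of runs does not depend on $\theta$. Each run involves at most $2(N+D)$ nodes, and each node is passed with probability at most $q^{-p}$.

Couple the reference run with the run in $M_\theta$ as in Proposition 1. The leaf coins contribute a further $(N+D)q^{-p}$, so the runs differ with probability at most
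$$\frac1{20}+3(N+D)\,q^{320k-p}.$$
Soundness requires this to be at least $1/9$. If $k\le p/640$, it follows that $N\ge q^{p/2}/50-D=2^{\Omega(m)}$. ∎
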